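# Limit laws of the bootstrapped mean for heavy-tailed random vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the bootstrap distribution of the mean of independent observations from a law on $\mathbb R^d$ that is not concentrated on a hyperplane. We determine when some data-dependent affine normalization makes it converge in probability to a nonrandom law that is also not concentrated on a hyperplane. This happens if and only if $P(1<|u^TX|\le 2)=o[E\{(u^TX)^2\wedge1\}]$ as $u\to0$. Equivalently, the observation splits into a block with uniformly slowly varying tails and a block in the generalized domain of attraction of the normal law. Up to affine maps there are exactly $d+1$ limits, namely the products of $k$ Poisson and $d-k$ normal laws. The same criterion governs every exchangeably weighted bootstrap whose weights have an empirical law converging, together with its second moment, to a nondegenerate nonnormal law; that law then replaces the Poisson. No further limits arise along subsequences or for triangular arrays with independent and identically distributed rows. The results extend Hall's one-dimensional theorem.

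*Key words and phrases.* Bootstrap, exchangeable weights, generalized domain of attraction, leverage, matrix normalization, slow variation.

## 1. Introduction

Athreya [2] and Knight [11] showed that the bootstrap distribution of a mean has a random limit when the data are attracted to a nonnormal stable law. Giné and Zinn [7] found necessary conditions for a nonrandom limit under nonrandom scaling. Hall [9, Theorem 2.1] allowed location and scale to depend on the data, and proved a dichotomy for real observations. Either the population is attracted to the normal law and the limit is normal, or it has slowly varying tails and the limit is Poisson.

Later work treats almost sure convergence under random scaling [15], triangular arrays [4] and the bootstrapped $t$-statistic [14]. Other resample sizes are studied in [1], and general resampling weights in [10, 13]. For random vectors, the normal limit is tied to the generalized domain of attraction of the normal law by Hahn and Klass [8], Maller [12] and, for the bootstrap, Sepanski [16]. See [6, 17] for the related Student and Hotelling statistics. To our knowledge the other half of Hall's dichotomy has had no multivariate counterpart, and it has not been known which limits a data-dependent matrix can produce.

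We answer these questions for convergence in probability, in any fixed dimension $d$. Call a law *full* if it is not concentrated on an affine hyperplane. For a full population and nonrandom full limits, the conclusions are as follows.

1. One tail condition, uniform over directions, is necessary and sufficient for convergence under some data-dependent affine normalization. [Theorem 2.1.]
2. The condition holds exactly when, in suitable coordinates, $k$ components have uniformly slowly varying tails and the other $d-k$ are attracted to the normal law. The dependence between the two blocks is unrestricted. The limit is a product of $k$ Poisson and $d-k$ normal laws, and each $k\in\{0,\dots,d\}$ occurs. [Theorem 2.1 and Remark 2.3.]
3. The problem cannot be reduced to one dimension. Every linear combination of the components may satisfy Hall's conditions while the vector admits no limit. [Remark 2.4.]
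4. The criterion is the same for all resampling weights satisfying (1.2) below. These include the Bayesian bootstrap, the wild bootstrap with nonnormal multipliers, and half-sampling. [Theorem 2.1 and Remark 2.5.]
5. The list of limits does not grow if convergence is required only along a subsequence, or if the population changes with the sample size. In that setting the necessary and sufficient condition is expressed through the leverages of the sample. [Theorem 2.2.]

Items 4 and 5 go beyond Hall's theorem even when $d=1$. Section 2 contains the two theorems and remarks on them, and Section 3 contains the proofs.

We now fix notation. The sample $\mathscr X=(X_1,\dots,X_n)$ consists of independent copies of a random vector $X$ in $\mathbb R^d$. Its mean is $\bar X$, and $C_n=\sum_i(X_i-\bar X)(X_i-\bar X)^T$. The weights $W_{n1},\dots,W_{nn}$ are exchangeable and independent of $\mathscr X$, and

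$$S_n^*=\sum_{i=1}^nW_{ni}(X_i-\bar X).\tag{1.1}$$

We assume throughout that, for a **nonnormal** law $\nu$ with mean 0 and variance 1,

$$n^{-1}\sum_{i=1}^n\delta_{W_{ni}}\to\nu\ \text{ weakly in probability},\qquad n^{-1}\sum_{i=1}^nW_{ni}^2\to_p1.\tag{1.2}$$

For the ordinary bootstrap, $W_{ni}+1$ counts the appearances of $X_i$ in the resample, so $S_n^*=n(\bar X^*-\bar X)$. Any two counts are asymptotically independent Poisson variables, and their fourth moments are bounded. Hence (1.2) holds with $\nu$ the centered Poisson law of parameter 1.

Two laws have the same *type* if an invertible affine map carries one to the other. We write $G_k$ for the product of $k$ copies of $\nu$ and $d-k$ standard normal laws. The *leverage* of $X_i$ is

$$h_i=\sup_f\ f(X_i)^2\Big/\sum_{l=1}^nf(X_l)^2,\tag{1.3}$$

where $f$ ranges over real affine functions and $0/0=0$. The $h_i$ are the diagonal entries of an orthogonal projection of rank at most $d+1$, so $\sum h_i\le d+1$. When $C_n$ is invertible,

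$$h_i=n^{-1}+(X_i-\bar X)^TC_n^{-1}(X_i-\bar X).\tag{1.4}$$

The ordered leverages are $h_{(1)}\ge h_{(2)}\ge\cdots$, and $h_{(0)}=1$. Inequalities between symmetric matrices refer to the positive semidefinite order.

## 2. Results

The question is whether there are $\mathscr X$-measurable vectors $A_n$ and $d\times d$ matrices $T_n$, and a nonrandom full law $G$, such that

$$\mathcal L(T_nS_n^*-A_n\mid\mathscr X)\to_pG\tag{2.1}$$

in the Prohorov metric.

**Theorem 2.1.** *Let $X$ have a full law that does not depend on $n$, and let the weights satisfy (1.2). The following statements are equivalent.*

(a) *Relation (2.1) holds for some $A_n$, $T_n$ and some nonrandom full $G$.*

(b) *As $u\to0$ in $\mathbb R^d\setminus\{0\}$,*

$$P(1<|u^TX|\le2)\big/E\{(u^TX)^2\wedge1\}\to0.\tag{2.2}$$

(c) *For some $0\le k\le d$, an invertible linear map takes $X$ to a vector $(Y,Z)\in\mathbb R^k\times\mathbb R^{d-k}$ such that*

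$$P(|u^TY|>2)\big/P(|u^TY|>1)\to1\quad\text{as }u\to0\text{ in }\mathbb R^k\setminus\{0\},\tag{2.3}$$

*the denominator being positive, and*

$$P(|u^TZ|>1)\big/E\{(u^TZ)^2\wedge1\}\to0\quad\text{as }u\to0\text{ in }\mathbb R^{d-k}\setminus\{0\}.\tag{2.4}$$

*A condition on a block of dimension zero is void.*

(d) *For every $\varepsilon>0$, $P(\varepsilon<h_i<1-\varepsilon\text{ for some }i)\to0$.*

*When these statements hold,*

$$k=d-\dim\{u:E|u^TX|<\infty\},$$

*and the nonrandom full laws obtainable in (2.1) are exactly those of the same type as $G_k$.*

**Remark 2.1.** Condition (2.4) is the Hahn–Klass criterion [8] for the generalized domain of attraction of the normal law. Thus the case $k=0$ is the known Gaussian theory [12, 16]. Condition (2.3) says that the tails of the projections of $Y$ are slowly varying, uniformly in the direction.

**Remark 2.2.** When $d=1$, statement (c) says that $X$ is attracted to the normal law or that $P(|X|>x)$ is slowly varying. In the second case Hall also requires one tail to dominate the other. His proof takes the scale factor to have an asymptotically fixed sign, and that is the source of the extra requirement. It disappears once the sign may depend on the data, since one can then divide by the observation of largest modulus.

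**Remark 2.3.** Let $P(R>x)=1/\log x$ for $x\ge e$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^k$ and independent of $R$. For $Y=R\Theta$, both probabilities in (2.3) are asymptotic to $1/\log(1/|u|)$. Adjoining an independent standard normal $Z$ shows that all $d+1$ types occur.

The blocks may also be completely dependent. The vector $(R,1/R)$ lies on a curve, yet its ordinary bootstrap limit has independent Poisson and normal components.

**Remark 2.4.** Uniformity in (2.2) is essential. Take $R$ as above and define $x_j$ by $\log x_j=2^{2^j}$ for $j\ge1$. Let $s(x)$ be the number of $j$ with $x_j\le x$, and put $X=(R,s(R)R)$.

Fix $u\ne0$. For large $R$, the variable $u^TX$ has constant sign, and its modulus lies between constant multiples of $R$ and $R\log R$. Hence $P(|u^TX|>x)\sim1/\log x$ and one tail dominates. By Hall's theorem, every projection has a Poisson bootstrap limit.

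Now take $u_j=2x_j^{-1}(j,-1)$, so that $u_j^TX=2R\{j-s(R)\}/x_j$. This variable vanishes for $x_j\le R<x_{j+1}$ and equals $2R/x_j$ for $x_{j-1}\le R<x_j$. Therefore

$$P(1<|u_j^TX|\le2)\ge P(x_j/2<R<x_j)\sim(\log2)(\log x_j)^{-2},$$

whereas

$$E\{(u_j^TX)^2\wedge1\}\le\frac1{\log x_{j+1}}+\frac{4E(R^2;R<x_j)}{x_j^2}+\Big(\frac{2jx_{j-1}}{x_j}\Big)^2=O\{(\log x_j)^{-2}\}.$$

So (2.2) fails, and no affine normalization gives the vector a nonrandom full limit.

**Remark 2.5.** After standardization of the weights, (1.2) covers the following schemes.

- Resamples of size $m_n$ with $m_n/n\to c\in(0,\infty)$. Here $\nu$ is standardized Poisson with parameter $c$.
- The Bayesian bootstrap. Here $\nu$ is centered exponential.
- Sampling a fixed fraction in $(0,1)$ of the data without replacement. Here $\nu$ is standardized Bernoulli.
- Independent multipliers with any nonnormal law $\nu$ of mean 0 and variance 1.

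Nonnormality cannot be dropped. If (1.2) holds with $\nu$ normal, Lemma 3.1(iii) shows that $C_n^{-1/2}S_n^*$ has a standard normal conditional limit for every full population. Resample sizes with $m_n/n\to0$ fall outside (1.2) and are not treated here.

The second theorem removes the assumption of a fixed population.

**Theorem 2.2.** *Let $n\to\infty$ through any infinite set of integers. For each $n$, let $X_1,\dots,X_n$ be independent with an arbitrary common law $F_n$ on $\mathbb R^d$. Assume (1.2). Then (2.1) holds for some $A_n$, $T_n$ and some nonrandom full $G$ if and only if, for some $0\le k\le d$,*

$$P(C_n\text{ is invertible})\to1,\qquad h_{(k)}\to_p1,\qquad h_{(k+1)}\to_p0.\tag{2.5}$$

*The nonrandom full laws obtainable in (2.1) are then exactly those of the same type as $G_k$.*

*The limit $G_k$ itself is obtained with $A_n=0$ and $T_n=O_nC_n^{-1/2}$. Here $O_n$ is an orthogonal matrix whose first $k$ rows are the Gram–Schmidt orthonormalization of the $k$ longest vectors $C_n^{-1/2}(X_i-\bar X)$.*

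**Remark 2.6.** The normalization in Theorem 2.2 applies in Theorem 2.1 as well, and it requires no knowledge of the splitting in (c). The $k$ nonnormal factors of the limit record the weights given to the $k$ observations of highest leverage.

**Remark 2.7.** For a fixed full population, nothing is gained by allowing the limit to drift. Suppose the left side of (2.1) is at distance $o_p(1)$ from a nonrandom sequence lying in a compact set of full laws. Every subsequence then has a further subsequence to which Theorem 2.2 applies. So (d) holds, and Theorem 2.1 provides a single limit.

## 3. Proofs

We use two classical results.

- *Convergence of types* [3]. If $\mu_n\to\mu$ and $\alpha_n\mu_n\to\mu'$ weakly, where the $\alpha_n$ are affine maps and $\mu,\mu'$ are full, then $\mu$ and $\mu'$ have the same type.
- *Cramér's theorem* [5, Section XV.8]. If a sum of two independent real variables is normal, possibly degenerate, then so is each summand.

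We also use the elementary fact that a weak limit of laws that are not full is not full.

Let $\mathcal K$ be the set of sequences $v=(v_1,v_2,\dots)$ in $\mathbb R^d$ with $|v_1|\ge|v_2|\ge\cdots$ and $\sum v_iv_i^T\le I$. Such sequences satisfy $|v_i|^2\le d/i$, and $\mathcal K$ is compact under coordinatewise convergence. The *rank* of $v$ is the dimension of the span of its terms.

Let $G_v$ be the law of $\sum\xi_iv_i+\zeta$. Here all variables are independent, each $\xi_i$ has law $\nu$, and $\zeta$ is centered normal with covariance $I-\sum v_iv_i^T$. This law has covariance $I$ and so is full.

Consider a nonrandom sample $s=(x_1,\dots,x_n)$ with mean $\bar x$ and invertible matrix $C=\sum(x_i-\bar x)(x_i-\bar x)^T$. Put $y_i=C^{-1/2}(x_i-\bar x)$. Let $v(s)\in\mathcal K$ list the $y_i$ by decreasing length, followed by zeros. Let $\Gamma(s)$ be the law of $\sum W_{ni}y_i$.

Series like $G_v$ appear in [9, 10, 11]. The coupling in part (iii) below is Hájek's device from the theory of rank statistics, applied to the bootstrap in [13].

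**Lemma 3.1.**

(i) *The map $v\mapsto G_v$ is continuous.*

(ii) *If $G_v$ and $G_{v'}$ have the same type, then $v$ and $v'$ have the same rank.*

(iii) *The Prohorov distance between $\Gamma(s)$ and $G_{v(s)}$ tends to zero as $n\to\infty$, uniformly over samples of size $n$ with invertible $C$. This part does not require $\nu$ to be nonnormal.*

**Proof.** (i) Let $\phi$ be the characteristic function of $\nu$, and put $g(x)=\phi(x)e^{x^2/2}$. Then $g(x)=1+o(x^2)$ as $x\to0$. The characteristic function of $G_v$ is $e^{-|t|^2/2}\prod_ig(t^Tv_i)$. Since $|v_i|^2\le d/i$ and $\sum(t^Tv_i)^2\le|t|^2$, the product converges uniformly on $\mathcal K$ for each $t$.

(ii) By Cramér's theorem and the nonnormality of $\nu$, the variable $t^T(\sum\xi_iv_i+\zeta)$ is normal exactly when $t$ is orthogonal to every $v_i$. The dimension of this space of $t$'s depends only on the type.

(iii) Take independent $\xi_1,\dots,\xi_n$ with law $\nu$. Let $D_i=W_{(i)}-\xi_{(i)}$ be the differences of the order statistics. Then $n^{-1}\sum D_i^2$ is the squared quadratic Wasserstein distance between the two empirical laws. By (1.2) and the law of large numbers, it tends to zero in probability.

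Let $\sigma$ be an independent uniform random permutation. The sum $\sum W_{(\sigma(i))}y_i$ has law $\Gamma(s)$. The sum $\sum\xi_{(\sigma(i))}y_i$ has law $G_{v(s)}$, because $\sum y_iy_i^T=I$. Since $\sum y_i=0$, the variance formula for a permutation sum gives

$$E\Big\{\Big|\sum_iD_{\sigma(i)}y_i\Big|^2\ \Big|\ D_1,\dots,D_n\Big\}\le\frac d{n-1}\sum_iD_i^2.$$

The bound does not involve $s$, so the conditional Chebyshev inequality completes the proof. □

**Lemma 3.2.** *Fix a full law $G$, and let $\mathcal V$ be the set of $v\in\mathcal K$ for which $G_v$ has the type of $G$. There is $\kappa>0$ such that $\sup_j|\theta^Tv_j|\ge\kappa$ whenever $v\in\mathcal V$ and $\theta$ is a unit vector in the span of $v$.*

**Proof.** By Lemma 3.1(i) and convergence of types, $\mathcal V$ is closed. By Lemma 3.1(ii), its elements have a common rank $k$.

Suppose the assertion fails. Choose $v^{(p)}\in\mathcal V$ and unit vectors $\theta_p$ in their spans with $\sup_j|\theta_p^Tv_j^{(p)}|\to0$. Along a subsequence, $v^{(p)}\to v\in\mathcal V$ and $\theta_p\to\theta$. We may also assume that the orthogonal projections onto the spans converge to a projection of rank $k$. Its range contains $\theta$ and every $v_j$. Since $\theta$ is orthogonal to every $v_j$, the rank of $v$ is at most $k-1$, a contradiction. □

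For a full random vector $X$ and $u\ne0$, put

$$H(u)=P(|u^TX|>1),\qquad Q(u)=E\{(u^TX)^2\wedge1\},\qquad\rho(u)=H(u)/Q(u).$$

The function $Q$ is positive and continuous, tends to zero at the origin, and satisfies $Q(\lambda u)\le(1\vee\lambda^2)Q(u)$. By Fatou's lemma $H$ is lower semicontinuous, and hence so is $\rho$. Condition (2.2) reads $H(u)-H(u/2)=o\{Q(u)\}$. Note also that

$$E|u^TX|<\infty\iff\sum_{j\ge0}2^jH(2^{-j}u)<\infty.\tag{3.1}$$

**Lemma 3.3.** *Let $X$ be full and satisfy (2.2). Let $L=\{u:E|u^TX|<\infty\}$, and let $M$ be a subspace complementary to $L$. Then $\rho(u)\to0$ as $u\to0$ in $L$, and $\rho(u)\to1$ as $u\to0$ in $M$.*

**Proof.** Split the expectation defining $Q(u/2)$ at $|u^TX|=1$ and at $|u^TX|=2$. By (2.2), as $u\to0$,

$$\frac{Q(u/2)}{Q(u)}=\frac{1+3\rho(u)}4+o(1),\qquad\frac{H(u/2)}{Q(u)}=\rho(u)+o(1).\tag{3.2}$$

Thus $\rho(u/2)=\psi\{\rho(u)\}+o(1)$, where $\psi(x)=4x/(1+3x)$.

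Fix $0<\varepsilon<1/4$. The function $\psi$ is increasing, and $\psi(x)\ge x+2\gamma$ on $[\varepsilon,1-\varepsilon]$ for some $\gamma>0$. So there is $\delta>0$ such that $0<|u|<\delta$ and $\rho(u)\ge\varepsilon$ imply

$$\rho(u/2)\ge\min\{\rho(u),1-\varepsilon\}+\gamma.$$

Iterating, we find that for every such $u$,

$$\rho(2^{-j}u)\ge\varepsilon\ \text{ for all }j\ge0,\qquad\rho(2^{-j}u)\ge1-\varepsilon\ \text{ for all }j\ge1/\gamma.\tag{3.3}$$

The first inequality and (2.2) give $H(2^{-j-1}u)/H(2^{-j}u)\to1$. By (3.1), $u\notin L$. Hence $\rho(u)<\varepsilon$ for all $u\in L$ with $0<|u|<\delta$, which proves the first assertion.

Next let $u\notin L$. If $\rho(2^{-j}u)\le1/4$ for all large $j$, then (3.2) gives

$$\limsup_jQ(2^{-j-1}u)/Q(2^{-j}u)\le7/16<1/2.$$

Since $H\le Q$, this contradicts (3.1). So $\rho(2^{-j}u)>1/4$ for infinitely many $j$.

Apply this on the compact set $K=\{u\in M:1/2\le|u|\le1\}$. Each $u\in K$ has an index $j$ with $2^{-j}<\delta$ and $\rho(2^{-j}u)>\varepsilon$. By lower semicontinuity, the same $j$ works in a neighbourhood of $u$. A finite cover and (3.3) yield $j_0$ such that $\rho(2^{-j}u)\ge1-\varepsilon$ for all $u\in K$ and $j\ge j_0$. Every sufficiently small nonzero element of $M$ has this form. □

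**Lemma 3.4.** *Let $U,U_1,U_2,\dots$ be independent and identically distributed in $\mathbb R^r$, with $P(u^TU=0)<1$ for every $u\neq0$. Put $Q_U(u)=E\{(u^TU)^2\wedge1\}$ and*

$$g_i=\sup_u\ (u^TU_i)^2\Big/\sum_{l=1}^n(u^TU_l)^2.$$

*Then $|u|^2=O\{Q_U(u)\}$ as $u\to0$, and $P(\sum_ig_i=r)\to1$.*

*Suppose further that $0\le a<b\le\infty$ and that*

$$E\{(u^TU)^2\wedge1;\ a/r<(u^TU)^2\le b\}=o\{Q_U(u)\}\quad\text{as }u\to0.\tag{3.4}$$

*Then $\sum_ig_i\,1\{a<g_i/(1-g_i)\le b\}\to_p0$.*

**Proof.** For some $\lambda$, the matrix $E(UU^T;|U|\le\lambda)$ is positive definite. Restricting the expectation to $|U|\le\lambda$ gives the bound on $|u|^2$.

Put $V_i=\sum_{l\ne i}U_lU_l^T$. Each $V_i$ dominates the corresponding sum over the first half of the sample or over the second half. By the law of large numbers, for every $t>0$,

$$P(V_i\ge tI\text{ for all }i\le n)\to1.\tag{3.5}$$

The sum $\sum g_i$ is the rank of $\sum U_lU_l^T$, so it equals $r$ with probability tending to one.

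Let $\eta(t)$ be the supremum, over $0<|u|\le t^{-1/2}$, of the left side of (3.4) divided by $Q_U(u)$. Then $\eta(t)\to0$ as $t\to\infty$.

Condition on $U_1,\dots,U_{n-1}$, write $E'$ for the conditional expectation, and suppose that $V_n\ge tI$. The columns $u_1,\dots,u_r$ of $V_n^{-1/2}$ have length at most $t^{-1/2}$. By the Sherman–Morrison formula,

$$g_n=\frac q{1+q},\qquad\text{where } q=U_n^TV_n^{-1}U_n=\sum_{j=1}^r(u_j^TU_n)^2.$$

If $a<q\le b$, the largest summand $z$ lies in $(a/r,b]$, and $g_n\le r(z\wedge1)$. Therefore

$$E'(g_n;\,a<q\le b)\le r\eta(t)\sum_jQ_U(u_j)\le r^2\eta(t)E'(q\wedge1)\le2r^2\eta(t)E'g_n.$$

Exchangeability gives $nEg_n\le r$, and so

$$E\sum_ig_i\,1\{a<g_i/(1-g_i)\le b,\ V_i\ge tI\}\le2r^3\eta(t).$$

In view of (3.5), it remains to let $n\to\infty$ and then $t\to\infty$. □

**Proof of Theorem 2.2.**

(i) *Sufficiency.* Assume (2.5), and write $v=v(\mathscr X)$. By (1.4), $|v_i|\to_p1$ for $i\le k$ and $|v_{k+1}|\to_p0$. For $i\ne j$, the inequality $\sum v_lv_l^T\le I$ gives

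$$(v_i^Tv_j)^2\le|v_i|^2(1-|v_i|^2).\tag{3.6}$$

So $v_1,\dots,v_k$ are asymptotically orthonormal. Hence $O_nv\to_p(e_1,\dots,e_k,0,\dots)$ in $\mathcal K$, where the $e_i$ are the coordinate vectors. Lemma 3.1(i) and (iii) give (2.1) with $G=G_k$. A fixed affine map then produces any other law of that type.

(ii) *Necessity: preliminaries.* Assume (2.1), and define $\mathcal V$ as in Lemma 3.2. Consider a sequence of nonrandom samples $s_n$ of size $n$, with $n$ in some infinite set. Call it *admissible* if suitable affine images of the laws of $\sum W_{ni}(x_i-\bar x)$ converge to $G$. Admissibility is preserved by invertible affine changes of coordinates, which may depend on $n$.

For an admissible sequence, $C$ is invertible for all large $n$, because $G$ is full. By Lemma 3.1 and convergence of types, every limit point of $v(s_n)$ belongs to $\mathcal V$.

By (2.1), there are $\eta_n\to0$ such that the conditional law in (2.1) is within $\eta_n$ of $G$ with probability tending to one. This gives the following selection principle.

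> If $P(\mathscr X\in E_n)$ is bounded away from zero along an infinite set of $n$, then there is an admissible sequence with $s_n\in E_n$ for all large $n$ in that set.

In particular, $P(C_n\text{ is invertible})\to1$ and $\mathcal V$ is nonempty. Let $k$ be the common rank of its elements.

The main task is to show that

$$P(\varepsilon<h_i<1-\varepsilon\text{ for some }i)\to0\quad\text{for every }\varepsilon>0.\tag{3.7}$$

Suppose not. Then there are $0<\varepsilon<1/4$ and $c>0$ such that, along an infinite set of $n$, some leverage lies in $(2\varepsilon,1-2\varepsilon)$ with probability at least $2c$. In steps (iii) and (iv) we restrict $n$ to this set. The idea is that one such observation forces arbitrarily many to occur together, which Lemma 3.2 forbids.

(iii) *Necessity: existence of clusters.* Fix an integer $p\ge1$ and put $m=n-p$. Call a set $J$ of $p$ indices a *cluster* if the other $m$ observations have an invertible matrix $C_0$ and a mean $\bar x_0$ such that

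$$\varepsilon/2\le(x_i-\bar x_0)^TC_0^{-1}(x_i-\bar x_0)\le1/\varepsilon\quad\text{for all }i\in J.\tag{3.8}$$

We show that the probability that a cluster exists is bounded away from zero.

Put $\tau=\sum_{i>m+1}h_i$, so that $E\tau\le p(d+1)/n$. By (1.3), every affine $f$ satisfies

$$(1-\tau)\sum_{l\le n}f(X_l)^2\le\sum_{l\le m+1}f(X_l)^2\le\sum_{l\le n}f(X_l)^2.$$

Suppose that $\tau<\varepsilon$ and that $C_n$ is invertible. Then $X_1,\dots,X_{m+1}$ affinely span $\mathbb R^d$, and the leverage of $X_i$ in this subsample lies between $h_i$ and $h_i/(1-\varepsilon)$. An index with $h_i>2\varepsilon$ must satisfy $i\le m+1$. So for large $n$, with probability at least $c$, the subsample spans and has a leverage in $(\varepsilon,1-\varepsilon)$. By exchangeability, with probability at least $c/n$ it spans and the leverage of $X_{m+1}$ is in that interval.

On this event $X_1,\dots,X_m$ also span, since otherwise that leverage would be 1. The leverage therefore equals $q/(1+q)$, where

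$$q=m^{-1}+(X_{m+1}-\bar x_0)^TC_0^{-1}(X_{m+1}-\bar x_0),$$

with $\bar x_0$ and $C_0$ computed from $X_1,\dots,X_m$. Thus $\varepsilon<q<1/\varepsilon$, and $X_{m+1}$ satisfies (3.8) when $n$ is large.

Given $X_1,\dots,X_m$, the remaining $p$ observations are independent and identically distributed. By Jensen's inequality, $\{m+1,\dots,n\}$ is a cluster with probability at least $(c/n)^p$. The expected number of clusters is therefore at least

$$\binom np(c/n)^p\to c^p/p!.\tag{3.9}$$

On the other hand, the number of clusters is bounded. Given a cluster $J$, choose coordinates in which $\bar x_0=0$ and $C_0=I$. For $i\in J$, take $f(x)=x_i^Tx$ in (1.3). This gives

$$h_i\ge\frac{|x_i|^4}{|x_i|^2(1+p/\varepsilon)}\ge\frac{\varepsilon}{2(1+p/\varepsilon)}.$$

Since $\sum h_i\le d+1$, the number of indices that belong to some cluster is bounded in terms of $d$, $p$ and $\varepsilon$. So is the number of clusters. Together with (3.9), this proves the claim.

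(iv) *Necessity: the contradiction.* By the selection principle there is an admissible sequence whose samples each contain a cluster $J$. Change coordinates so that $\bar x_0=0$ and $C_0=I$. The points outside $J$ then have length at most 1, and all points have squared length at most $1/\varepsilon$.

Pass to a subsequence along which the $p$ cluster points converge to $w_1,\dots,w_p$ and $v(s_n)\to v\in\mathcal V$. Since $\bar x=O(n^{-1})$, we have

$$C\to I+B,\qquad\text{where } B=\sum_{i=1}^pw_iw_i^T.$$

The standardized cluster points converge to the nonzero vectors $(I+B)^{-1/2}w_i$. Their positions in the ordering by length are thus bounded, so these vectors are among the terms of $v$.

Let $\theta$ be a unit eigenvector for the largest eigenvalue $\Lambda$ of $B$. Then $\Lambda\ge d^{-1}\operatorname{tr}B\ge p\varepsilon/(2d)$. The vector $\theta$ lies in the span of the $w_i$ and is an eigenvector of $(I+B)^{-1/2}$. Hence it lies in the span of $v$.

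Every nonzero $v_j$ has the form $(I+B)^{-1/2}x$ with $|x|^2\le1/\varepsilon$. Consequently

$$\sup_j(\theta^Tv_j)^2\le\frac1{\varepsilon(1+\Lambda)}\le\frac{2d}{p\varepsilon^2}.$$

For large $p$ this contradicts Lemma 3.2. So (3.7) holds.

(v) *Necessity: conclusion.* By (3.7) there are $\delta_n\to0$ such that, with probability tending to one, no leverage lies in $(\delta_n,1-\delta_n)$. Take any admissible sequence with this property, and any limit point $v\in\mathcal V$ of $v(s_n)$.

By (1.4), each $v_i$ has length 0 or 1. By (3.6), the nonzero terms are orthonormal. Their number is the rank $k$. Thus $G_v$ is an orthogonal image of $G_k$, and $G$ has the type of $G_k$.

If (2.5) failed for this $k$, we could select the sequence so that, in addition, $h_{(k)}<1-\varepsilon$ or $h_{(k+1)}>\varepsilon$ for some fixed $\varepsilon>0$. This is incompatible with the form of $v$ just found, so (2.5) holds. Finally, (2.5) can hold for only one $k$, so all full limits have the same type. □

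**Proof of Theorem 2.1.** Theorem 2.2 shows that (a) implies (d).

(i) *(d) implies (b).* Suppose that (2.2) fails. There are $c>0$ and $u_j\to0$ with $D_j\ge cQ(u_j)$, where $D_j=P(1<|u_j^TX|\le2)$. Take $n=\lfloor1/Q(u_j)\rfloor$, which tends to infinity with $j$, and put $r=d+2$. For large $j$ we have $nD_j\ge c/2$ and $nH(u_j)\le1$.

Consider the event that exactly $r$ of the values $|u_j^TX_i|$ lie in $(1,2]$ and all the others are at most 1. For large $j$ its probability satisfies

$$\binom nrD_j^r\{1-H(u_j)\}^{n-r}\ge c_1$$

with a constant $c_1>0$. By Markov's inequality, $\sum_i\{(u_j^TX_i)^2\wedge1\}\le2/c_1$ except on an event of probability at most $c_1/2$.

With probability at least $c_1/2$, both events occur. Then $\sum_i(u_j^TX_i)^2\le2/c_1+4r$, so each of the $r$ observations has leverage greater than $(2/c_1+4r)^{-1}$. The leverages sum to at most $d+1$, so one of these $r$ is at most $(d+1)/(d+2)$. Thus (d) fails.

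(ii) *(b) implies (c).* Take $L$ and $M$ from Lemma 3.3. Define the coordinates of $Y$ by a basis of $M$, and those of $Z$ by a basis of $L$. The conclusion of the lemma on $L$ is (2.4). On $M$, the lemma and (2.2) give

$$\frac{H(u)-H(u/2)}{H(u)}=\frac{o(1)}{\rho(u)}\to0,$$

which is (2.3). For this splitting, $k=d-\dim L$.

(iii) *(c) implies (a).* We verify (2.5) with $k$ the dimension of $Y$. Both $Y$ and $Z$ are full, and subscripts will indicate the vector to which $H$, $Q$ or $\rho$ refers. A block of dimension zero is simply omitted.

First consider $Z$. Apply Lemma 3.4 to $U=(1,Z)$, and write $u=(u_0,w)$. Fix $x>0$. As $u\to0$, (2.4) gives

$$P(|u^TU|>x)\le H_Z(2w/x)=o\{Q_Z(w)\},$$

the left side being zero for small $u$ if $w=0$. Moreover,

$$Q_Z(w)\le2Q_U(u)+2u_0^2=O\{Q_U(u)\}.$$

So (3.4) holds with $b=\infty$ and any $a>0$. The largest leverage of $Z_1,\dots,Z_n$ therefore tends to zero in probability, as is also known from [12]. Let $b_i$ be the vectors $Z_i-\bar Z$, standardized so that $\sum b_ib_i^T=I$. Then

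$$\sum_ib_i=0,\qquad\max_i|b_i|\to_p0.\tag{3.10}$$

Next consider $Y$. Condition (2.3) implies (2.2) for $Y$. By (3.1), it also implies $E|u^TY|=\infty$ for every $u\ne0$. Lemma 3.3, applied to $Y$, shows that $\rho_Y(u)\to1$ as $u\to0$. Hence, for every $b\in[1,\infty)$,

$$E\{(u^TY)^2;(u^TY)^2\le b\}=b\{Q_Y(b^{-1/2}u)-H_Y(b^{-1/2}u)\}=o\{Q_Y(u)\}.$$

So Lemma 3.4 applies to $U=Y$ with $a=0$.

Put $a_i=(\sum_lY_lY_l^T)^{-1/2}Y_i$, so that $g_i=|a_i|^2$. With probability tending to one, $\sum g_i=k$. For every $\delta>0$, the $g_i$ not exceeding $1-\delta$ have sum $o_p(1)$. If $\delta<1/(k+1)$, at most $k$ of the $g_i$ exceed $1-\delta$. Since each $g_i$ is at most 1, exactly $k$ of them do so with probability tending to one. Let $J$ index the $k$ largest. Then

$$\min_{i\in J}|a_i|\to_p1,\qquad\Delta_n:=\sum_{i\notin J}|a_i|^2\to_p0.\tag{3.11}$$

Now combine the blocks. The mean $\bar a$ of the $a_i$ satisfies $n|\bar a|^2\le2k^2/n+2\Delta_n\to_p0$. By (3.10), (3.11) and the Cauchy–Schwarz inequality,

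$$\Big\|\sum_i(a_i-\bar a)b_i^T\Big\|=\Big\|\sum_ia_ib_i^T\Big\|\le k\max_i|b_i|+(d\Delta_n)^{1/2}\to_p0.$$

The vectors $y_i=(a_i-\bar a,\,b_i)$ therefore satisfy $\sum y_iy_i^T\to_pI$. They are the images of the $X_i-\bar X$ under one invertible linear map. So $C_n$ is invertible with probability tending to one, and (1.4) gives

$$h_i=n^{-1}+|y_i|^2\{1+o_p(1)\}\quad\text{uniformly in }i.$$

By (3.10) and (3.11), the $k$ leverages indexed by $J$ tend to 1 in probability, and the largest of the others tends to 0. This is (2.5).

Theorem 2.2 now gives (a) and identifies the limits as the laws of the type of $G_k$. Since (2.5) determines $k$, every splitting in (c) has the same $k$. By step (ii), this value is $d-\dim L$. □
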